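# Low Rank Does Not Make Planning Parallel: Separating Planning from Policy Evaluation in Low-Rank MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for low-rank Markov decision processes (MDPs) are often compared by their use of a supervised learning oracle. Evaluating a policy takes one call, while the standard planner takes $H$, one for each stage. Whether this gap is real has been open. We prove that it is, even at polylogarithmic rank and constant relative accuracy. At rank $d$, planning needs essentially $\min\{H,(dH)^{1/3}\}$ adaptive calls, even if each call evaluates polynomially many policies to exponential accuracy. We also show that $\sqrt H\cdot\mathrm{poly}(d,\log H)$ calls suffice. Backward induction is therefore optimal at rank $\tilde O(H^2)$ but not at small rank. The separation also has a form without oracles: approximate planning with polylogarithmically many states per stage is complete for the class $\mathsf{SC}$, whereas policy evaluation lies in $\mathsf{NC}^2$. Both hardness results come from one construction, in which an MDP with very few states verifies a long computation by keeping its recursion stack in the time index.

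## 1 Introduction

In reinforcement learning (RL) with function approximation, computation is commonly measured in calls to a supervised learning (SL) oracle. Huang et al. (2026) use this measure to order the subroutines that appear in algorithms for low-rank MDPs. Their reduction for policy evaluation uses one regression, and their reduction for policy planning uses $H$. These are upper bounds. They leave oracle lower bounds open, and ask in particular whether planning needs $\Omega(H)$ calls.

There is a reason to suspect that the ordering collapses. In a rank-$d$ MDP, the whole future is summarized by $d$ numbers, and a Bellman backup never amplifies differences between value functions. Averaging over $d$ coordinates tends to erase those differences. One might expect a chain of complicated decisions to fade after $\mathrm{poly}(d)$ steps, so that the stages could be processed in parallel, as they are in evaluation. This paper addresses the resulting question:

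> *Is planning in a low-rank MDP inherently more sequential than policy evaluation?*

The answer is yes. Our contributions are as follows.

- **Construction.** We show that an MDP with $\mathrm{polylog}(T)$ states per stage and horizon about $T^3$ can verify $T$ dependent computation steps while keeping a constant relative gap in its optimal value.
- **Oracle Lower Bound.** Planning needs $H^{1/3-\eta}$ calls at polylogarithmic rank, for every $\eta>0$. It needs $\Omega(H)$ calls at rank $O(H^2\log^2H)$. The planner may be randomized and computationally unbounded, and it knows the state-action features.
- **Oracle Upper Bound.** Planning is possible with $\sqrt H\cdot\mathrm{poly}(d,\log H)$ calls. Thus $\Omega(H)$ calls are not necessary at small rank.
- **Explicit Models.** Approximate planning with polylogarithmically many states per stage has polylogarithmic parallel depth and polynomial work if and only if $\mathsf{SC}\subseteq\mathsf{NC}$.

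| Task | Rank | SL calls sufficient | SL calls necessary |
|---|---|---|---|
| Evaluation (Huang et al., 2026) | any | $1$ | – |
| Planning (Huang et al., 2026) | any | $H$ | open |
| **Planning (this paper)** | $(\log H)^{O(1/\eta)}$ | $\tilde O(\sqrt H)$ | $H^{1/3-\eta}$ |
| **Planning (this paper)** | $O(H^2\log^2H)$ | $H$ | $\Omega(H)$ |

*Table 1: Numbers of adaptive SL calls. The lower bounds hold at planning error $H/8$.*

## 2 Related Work

**Low-Rank MDPs.** Oracle-based algorithms for this model include those of Agarwal et al. (2020), Uehara et al. (2022) and Huang et al. (2026). Huang and Cheng (2026) attain near-optimal sample complexity with a likelihood oracle. Rohatgi and Foster (2025) study which regression oracles make exploration possible. We study how many adaptive calls planning requires when exploration is not at issue.

**Lower Bounds for Dynamic Programming.** Lower bounds are known for value iteration methods that obey a span condition (Goyal and Grand-Clément, 2023; Lee and Ryu, 2023), for policy mirror descent (Johnson et al., 2023), and for natural policy gradient (Barua and Khodadadian, 2026). Each concerns a family of update rules. Our bound places no restriction on the update.

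**Parallel Complexity and Interactive Proofs.** Exact planning is $\mathsf P$-complete, while deterministic MDPs can be solved in $\mathsf{NC}$ (Papadimitriou and Tsitsiklis, 1987). Särkkä and García-Fernández (2023) develop time-parallel methods for deterministic control. An MDP can be read as a public-coin proof system in which the agent is the prover (Papadimitriou, 1985; Condon, 1989). The closest result to ours is the logarithmic-space verifier of Goldwasser et al. (2015). It implies hardness of approximate planning when stages have polynomially many states. We need only polylogarithmically many.

## 3 Problem Setting

**Notation.** Write $[n]=\{1,\dots,n\}$. The field with $q$ elements is $\mathbb F_q$, and $\tilde O$ hides polylogarithmic factors.

### 3.1 RL Formulation

An episodic MDP has finite state and action sets, horizon $H$, initial state $s_1$, kernels $P_h$, and rewards $r_h\in[0,1]$. Write $P_hv(s,a)$ for the expectation of $v$ at the next state. The optimal values are $Q_h^\star$ and $V_h^\star$, and $V^\star=V_1^\star(s_1)$. The MDP has *rank $d$* if

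$$P_h(s'\mid s,a)=\langle\phi_h(s,a),\mu_h(s')\rangle,\qquad \phi_h,\mu_h\in\mathbb R^d,$$

where $\|\phi_h\|_2\le1$ and $\|\sum_{s'}\mu_h(s')v(s')\|_2\le\sqrt d$ for all $v$ with values in $[0,1]$.

### 3.2 Oracles and Computational Model

The planner knows $r$ and $\phi$. It learns about $\mu$ only through the following oracle.

**Definition 3.1 (SL call).** A call of *size* $J$ and *accuracy* $\tau$ names targets $v_{h,j}:\mathcal S\to[-1,1]$ for all $h<H$ and $j\in[J]$. It returns vectors $\hat w_{h,j}$ such that

$$\max_{s,a}\big|\phi_h(s,a)^\top\hat w_{h,j}-P_hv_{h,j}(s,a)\big|\le\tau .$$

The oracle is a fixed but unknown rule: the same target at the same stage always receives the same answer.

A call is one least-squares problem, with input $(h,j,s,a)$ and label $v_{h,j}(s')$. Under a suitable input distribution, excess risk $\tau^2/(d^2HJ)$ implements it (Appendix A). Conversely, its answer has excess risk at most $\tau^2$ under every input distribution. Our lower bounds therefore hold however good the coverage is.

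**Proposition 3.2 (Policy Evaluation).** For any Markov policy, rewards in $[0,1]$ and $\varepsilon\le1$, one call of size $d+1$ and accuracy $\varepsilon/(3d^2H^2)$ determines all action values within $\varepsilon$.

The proof is in Appendix A. In particular, polynomially many policy evaluations fit into one call of polynomial size.

## 4 Construction: Verifying Long Computations with Few States

We build an MDP in which the agent defends a claim about the result of a computation. Each part of the MDP turns a claim about one step into a claim about the preceding step. Reward is paid only if the final claim, which concerns the known input, is true.

**Difference to Existing Constructions.** The basic test is the restriction of a polynomial to a curve, a standard device in algebraic proof systems (Lund et al., 1992; Babai et al., 1991; Goldwasser et al., 2015). With $d$ states, this test lets a false claim become true with probability $1/\mathrm{poly}(d)$. A direct chain of tests therefore breaks down after $\mathrm{poly}(d)$ steps. Recursive repetition lowers the error, but it must remember one claim per level, which multiplies the number of states. The new ingredient is to keep these claims in the time index.

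**Claims and Gadgets.** Fix integers $m,k\ge1$ and a power of two $q>3k$. Put

$$\beta=3k/q,\qquad N=q^{m+1}+1 .$$

A *key* is an $m$-variate polynomial over $\mathbb F_q$ of total degree at most $k$. A *claim* is a pair $(z,\sigma)\in\mathbb F_q^m\times\mathbb F_q$ or the symbol $\bot$, so there are $N$ claims. The claim $(z,\sigma)$ is *true for* a key $x$ if $x(z)=\sigma$. The claim $\bot$ is always false.

A *gadget* is a layered MDP whose first and last layers are copies of the set of claims. Its *length* is its number of transitions. Its *width* is the size of its largest layer.

**Definition 4.1.** A gadget *reduces $y$ to $x$ with error $e$* if both conditions hold:

1. From each claim true for $y$, some policy reaches a claim true for $x$ with probability one.
2. From each claim false for $y$, every policy reaches a claim true for $x$ with probability at most $e$.

**Commitment.** Fix distinct $u_1,\dots,u_4\in\mathbb F_q$. Given at most four claims $(z_i,\sigma_i)$, let $\gamma:\mathbb F_q\to\mathbb F_q^m$ be the lowest-degree curve with $\gamma(u_i)=z_i$. The agent chooses a univariate polynomial $g$ of degree at most $3k$. A *draw* is the claim $(\gamma(u),g(u))$ for a uniformly random $u\in\mathbb F_q$. If an input is $\bot$, or if $g(u_i)\ne\sigma_i$ for some $i$, every draw is $\bot$. The choice and the draws together take one transition.

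If all inputs are true for $x$, the choice $g=x\circ\gamma$ makes every draw true. If some input is false, every admissible $g$ differs from $x\circ\gamma$. The two polynomials then agree on at most $3k$ points, so each draw is true with probability at most $\beta$.

**Checking Each Step Twice.** Given gadgets $G_1,\dots,G_R$ of a common length $L$, we form the following gadget.

> **Construction 1.**
> 1. Replace the input claim $c$ by the pair $(c,c)$.
> 2. For $t=R,\dots,1$:
>    - Commit on the current pair, and replace it by two independent draws.
>    - Do twice: run $G_t$ on the first claim while preserving the second, then swap them.
> 3. Commit on the current pair, and output one draw.

**Using the Clock as Memory.** The second claim can be preserved in two ways. The *stored* version keeps it in the state, which multiplies the width by $N$.

The *clocked* version lists the claims as $c^1,\dots,c^N$ and uses $N$ consecutive time slots of length $L+2$. There are $2N^2$ waiting states, each consisting of a pair of claims and a flag, pending or finished. At the start of slot $i$, each pending pair $(c,c^i)$ enters a single copy of $G_t$ at the state $c$. When that copy ends in $c'$, the process moves to the finished pair $(c',c^i)$. All other waiting states stay where they are. The swap step clears the flag.

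The states inside the copy do not record $c^i$, because the time determines it. The width therefore grows additively.

**Theorem 4.2 (Composition).** Let $2\le R\le1/(9\beta)$ and $0\le j\le\ell$ be integers, and let $T=R^\ell$. Any gadgets $G_1,\dots,G_T$ of length one can be combined into a gadget $G$ with

$$\text{length}\le(9R)^\ell N^{\ell-j},\qquad \text{width}\le(2\ell+1)N^{j+2},$$

that has the following properties.

(a) If each $G_t$ reduces $x_t$ to $x_{t-1}$ with error $2\beta$, then $G$ reduces $x_T$ to $x_0$ with the same error $2\beta$.

(b) The layers of $G$ do not depend on the $G_t$. The transitions out of each layer depend on at most one $G_t$, whose index is determined by the layer.

The proof is in Appendix B.

## 5 Theoretical Results

We first state the main lower bound, proved in Appendix C.

**Theorem 5.1 (Lower Bound).** Fix $\eta\in(0,1)$ and an integer $c\ge1$. Let $H$ be sufficiently large and $d\ge(\log H)^{20/\eta}$. There is a family of rank-$d$ MDPs, with common features $\phi$, common rewards and $H^{O(c)}$ actions, for which the following holds.

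Suppose a planner uses calls of size at most $H^c$ and accuracy $\tau\ge2^{-H^c}$. Suppose that, for every member of the family and every valid oracle, it returns with probability at least $2/3$ either an $H/8$-optimal policy or $Q_1^\star(s_1,\cdot)$ within $H/8$. Then its worst-case number of calls is at least

$$\min\big\{H,(dH)^{1/3}\big\}^{1-\eta}.$$

Moreover, there is such a family of rank $O_c(H^2\log^2H)$ that requires $\lfloor H/2\rfloor-2$ calls.

By Proposition 3.2, these bounds also apply to the number of rounds of any actor–critic method that accesses the model through policy evaluation. Such a method may evaluate polynomially many policies per round, with arbitrary bounded auxiliary rewards.

Next we show that a bound linear in $H$ requires polynomial rank. The proof, in Appendix D, combines known interior-point and sampling tools.

**Theorem 5.2 (Upper Bound).** For $\varepsilon,\delta\in(0,1)$, there is a planner that makes

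$$\sqrt H\cdot\mathrm{poly}\big(d,\log(H/(\varepsilon\delta))\big)$$

calls on any rank-$d$ MDP. The size and inverse accuracy of each call are $\mathrm{poly}(d,H,1/\varepsilon,1/\delta)$, independently of the numbers of states and actions. With probability at least $1-\delta$, the planner returns every $Q_h^\star(s,a)$ within $\varepsilon$, together with an $\varepsilon$-optimal policy.

At polylogarithmic rank the exponent of $H$ thus lies between $1/3$ and $1/2$, and we do not determine it. Theorem 5.1 uses polynomially many actions. It also does not cover planners that read transitions directly, or that regress on arbitrary functions of whole trajectories. The next section treats unrestricted access to the model, including the case of two actions.

## 6 Results for Explicit Models

The class $\mathsf{SC}$ consists of the problems solvable in polynomial time and polylogarithmic space simultaneously. The class $\mathsf{NC}$ consists of those solvable by uniform circuits of polynomial size and polylogarithmic depth. Whether $\mathsf{SC}\subseteq\mathsf{NC}$ is a long-standing open problem. Evaluating a policy in an explicit MDP is an iterated matrix product, so it lies in $\mathsf{NC}^2$ (Cook, 1985).

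Let $\mathrm{Plan}_c$ be the following problem. The input is a fully written-out episodic MDP with rational entries, at most $(\log H)^c$ states per stage, and at most $H$ actions. The task is to distinguish $V^\star\ge H/3$ from $V^\star\le H/6$.

**Theorem 6.1 (Completeness).** Each $\mathrm{Plan}_c$ is in $\mathsf{SC}$, and every language in $\mathsf{SC}$ reduces in logarithmic space to some $\mathrm{Plan}_c$. Hence all the problems $\mathrm{Plan}_c$ are in $\mathsf{NC}$ if and only if $\mathsf{SC}\subseteq\mathsf{NC}$. The same hardness holds for MDPs with two actions, polynomially many states, and a given factorization of polylogarithmic rank.

The proof is in Appendix E. A fast parallel planner for these models, even one with constant relative error, would parallelize every polynomial-time computation that uses polylogarithmic memory.

## 7 Conclusion

Planning in low-rank MDPs needs polynomially many adaptive regressions, while evaluation needs one. Low rank reduces the number of calls below $H$, but it cannot make that number polylogarithmic. The reason is that a time-dependent MDP can trade horizon for memory. The exact exponent at small rank remains open.

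## A Policy Evaluation

At stage $h<H$, choose state-action pairs $p_{h,1},\dots,p_{h,d}$ whose features form a maximum-volume basis of the feature span. Repeat pairs if the span has dimension less than $d$. By Cramer's rule, every pair $p$ has known coefficients $\alpha_h(p)\in[-1,1]^d$ such that

$$P_h(\cdot\mid p)=\sum_i\alpha_{h,i}(p)\,P_h(\cdot\mid p_{h,i}).\tag{1}$$

Set $\alpha_H=0$. Suppose a regression has excess risk $\xi$ under the uniform distribution on the triples $(h,j,p_{h,i})$. By Cauchy–Schwarz, its error at every pair is at most $\sqrt{d^2HJ\xi}$. This gives the implementation stated in Section 3.2.

**Proof of Proposition 3.2.** Let a superscript $\pi$ on $r$ or $\alpha$ denote the average over the action of $\pi$. By (1), $Q_h^\pi=r_h+\alpha_h^\top u_h$, where $u_H=0$ and

$$u_{h,i}=P_hr^\pi_{h+1}(p_{h,i})+\sum_jP_h\alpha^\pi_{h+1,j}(p_{h,i})\,u_{h+1,j}.$$

One call with targets $r^\pi_{h+1}$ and $\alpha^\pi_{h+1,j}$ gives all coefficients within $\tau$. Let $\hat u$ solve the estimated recursion. Let $e_h$ be the larger of $\|\hat u_h-u_h\|_\infty$ and $\max_p|\alpha_h(p)^\top(\hat u_h-u_h)|$. By (1),

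$$e_h\le e_{h+1}+d\tau(1+\|\hat u_{h+1}\|_1).$$

While $e_{h+1}\le1$, we have $1+\|\hat u_{h+1}\|_1\le3dH$. Induction gives $e_h\le3d^2H^2\tau=\varepsilon$. ∎

## B Proof of the Composition Theorem

**Lemma B.1.** Let $R\le1/(9\beta)$. If each $G_t$ reduces $x_t$ to $x_{t-1}$ with error $2\beta$, then Construction 1 reduces $x_R$ to $x_0$ with error $2\beta$.

*Proof.* From a true claim, the agent commits to the restriction of the correct key and follows the truthful policy of each $G_t$. Every claim then stays true.

Call a pair *bad for $x$* if at least one of its claims is false for $x$. A false input gives a pair that is bad for $x_R$.

Suppose iteration $t$ starts with a pair bad for $x_t$, and condition on the agent's commitment. Let $I_1,I_2$ indicate that the two draws are true for $x_t$. These indicators are independent, with means at most $\beta$. Given the whole history before run $i$, that run ends in a claim true for $x_{t-1}$ with probability at most $I_i+2\beta$. Both runs therefore end in true claims with probability at most

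$$\mathbb E[(I_1+2\beta)(I_2+2\beta)]\le9\beta^2 .$$

By a union bound, the pair after the last iteration is bad for $x_0$ except with probability $9R\beta^2\le\beta$. From a bad pair, the final draw is true with probability at most $\beta$. ∎

**Proof of Theorem 4.2.** Suppose the inputs to Construction 1 have length $L$ and width at most $w$, where necessarily $w\ge N$.

- The clocked version has length $2+R(3+2N(L+2))\le9RNL$ and width at most $w+2N^2$.
- The stored version has length $2+R(3+2L)\le9RL$ and width at most $Nw$.

Apply the construction to consecutive groups of $R$ gadgets, for $\ell$ levels. Use the clocked version at the lowest $\ell-j$ levels and the stored version at the other $j$. The size bounds follow, and Lemma B.1 gives (a).

In either version, each transition layer consists of fixed transitions and copies of at most one layer of one input gadget. Induction gives (b). ∎

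## C Oracle Lower Bound

We use a pointer-chasing argument in the style of Nisan and Wigderson (1993).

**Lemma C.1.** Let $f_1,\dots,f_T:[M]\to[M]$ be independent and uniformly random. Fix $x_0$ and put $x_t=f_t(x_{t-1})$. In each round, all players speak simultaneously. The message of player $t$ is a function of $f_t$ and the earlier rounds. Suppose the transcript of $T-1$ rounds takes at most $2^b$ values. Then the conditional law of $x_T$ given this transcript has expected total variation distance at most $T\sqrt{b/M}$ from uniform.

*Proof.* Let $\Pi_t$ be the transcript of $t$ rounds. A transcript constrains each table separately, so the tables remain independent given $\Pi_t$. Let $e_t$ be the expected distance of $x_t$ from uniform, given $(\Pi_{t-1},f_1,\dots,f_{t-1})$. Then $e_1=0$.

For $t<T$, let $\Delta(x)$ be the distance of $f_{t+1}(x)$ from uniform, given $\Pi_t$. Then $e_{t+1}=\mathbb E\Delta(x_t)$. The function $\Delta$ is determined by $\Pi_{t-1}$ and the round-$t$ message of player $t+1$. It is therefore independent of $x_t$, given $(\Pi_{t-1},f_1,\dots,f_{t-1})$. Since $0\le\Delta\le1$,

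$$e_{t+1}\le e_t+\frac1M\sum_x\mathbb E\Delta(x).$$

The entries of $f_{t+1}$ are independent, so

$$\sum_xI(f_{t+1}(x);\Pi_t)\le I(f_{t+1};\Pi_t)\le b.$$

Pinsker's and Jensen's inequalities give $e_{t+1}\le e_t+\sqrt{b/M}$. Finally, dropping the conditioning on $f_1,\dots,f_{T-1}$ cannot increase the expected distance. ∎

**Proof of Theorem 5.1.** We may assume $d\le H^3$, since features can be padded with zeros and the bound is constant for $d\ge H^2$.

*Step 1: Parameters.* Set $m=1$, $M_0=H^{2c+9}$, $k_0=\lceil\log_2M_0\rceil$ and $R=\lceil(2^{13}k_0^2)^{1/\eta}\rceil$. Let $q$ be the power of two in $[27k_0R,54k_0R)$. Let $k\le k_0$ be the least positive integer with $M:=q^{k+1}\ge M_0$. There are $M=H^{O(c)}$ keys, and

$$R\le\frac1{9\beta},\qquad 9R\le R^{1+\eta},\qquad N\le R^{2+\eta}.$$

For large $H$ we have $R\le(\log H)^{3/\eta}$. Hence there is a largest $j_0\ge0$ with $(2\log_2H+1)N^{j_0+2}\le d$. Let $\ell$ be the largest integer with

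$$(9R)^\ell N^{\max(\ell-j_0,0)}\le H/2-2,$$

and put $j=\min(j_0,\ell)$. By maximality, either $(9R)^{\ell+1}>H/3$ or $(9RN)^{\ell+1}>N^{j_0}H/3\ge dH/\mathrm{polylog}(H)$. For large $H$ it follows that

$$T:=R^\ell\ge\frac{\min\{H^{1/(1+\eta)},(dH)^{1/(3+\eta)}\}}{\mathrm{polylog}(H)}\ge\min\{H,(dH)^{1/3}\}^{1-\eta}.$$

*Step 2: A narrow MDP.* Let $f_1,\dots,f_T$ be independent uniformly random maps on the keys. Put $x_0=0$ and $x_t=f_t(x_{t-1})$.

In the gadget $G_t$, the agent at a claim $(z,\sigma)$ chooses a key $x$. If $f_t(x)(z)\ne\sigma$, the next claim is $\bot$. Otherwise it is $(u,x(u))$ for a uniform $u\in\mathbb F_q$. The claim $\bot$ stays $\bot$. From a claim true for $x_t$, the agent can choose $x_{t-1}$. From a false claim, it must choose a different key to avoid $\bot$. So $G_t$ reduces $x_t$ to $x_{t-1}$ with error $k/q$.

Theorem 4.2 gives a gadget $G$ of width at most $d$, length at most $H/2-2$, and error $2\beta\le1/4$.

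Split $\mathbb F_q$ into halves $\Sigma_0,\Sigma_1$, and place two steps before $G$. At $s_1$ the agent chooses $e\in\{0,1\}$. It then chooses $\sigma\in\Sigma_e$ and enters $G$ at $(0,\sigma)$. After $G$, every claim is absorbing. Claims true for $x_0$ pay $1$ in each of the remaining $H_0\ge H/2$ steps, and all other rewards are zero. Duplicating actions gives a common action set of size $q^{3k+1}\le M^3$.

The choice $e$ has optimal value $H_0$ if $x_T(0)\in\Sigma_e$, and at most $H_0/4$ otherwise. The gap is at least $3H/8$. Estimates within $H/8$ therefore identify the correct half. So does an $H/8$-optimal policy, which must choose that half with probability at least $2/3$.

*Step 3: Known features.* Take the states to be pairs $(i,f)$, where $i\in[d]$ and $f$ is any map on the keys. By Theorem 4.2(b), layer $h$ uses at most one table $f_{t(h)}$. Assign a fixed dummy table to layers that use none.

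Let $\phi_h((i,f),a)$ be the distribution of the next narrow state from $(i,a)$ when that table equals $f$. Let the $i$-th coordinate of $\mu_h$ be the point mass at $(i,f_{t(h+1)})$. This is a normalized rank-$d$ MDP with the same values as in Step 2. Its features and rewards do not depend on $f_1,\dots,f_T$.

*Step 4: The oracle.* For a target $v$ at stage $h$, return the numbers $v(i,f_{t(h+1)})$ for $i\in[d]$, each rounded to a multiple of $2^{-H^c}$. The answer is valid because $\phi_h$ is a probability vector. It depends on only one table.

Fix the planner's random coins. Each call is now one round of the protocol in Lemma C.1. The transcript of $T-1$ calls has

$$b\le H\cdot H\cdot H^c\cdot d\,(H^c+2)\le H^{2c+6}$$

bits. After these calls, $x_T$ is within expected distance $H\sqrt{b/M}\le H^{-1/2}$ of uniform. The planner thus finds the correct half with probability at most $1/2+H^{-1/2}<2/3$. Averaging over its coins shows that $T$ calls are needed.

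*Step 5: Rank $O(H^2\log^2H)$.* Take instead $T=\lfloor H/2\rfloor-2$ and a power of two $q\in[4k_0H,8k_0H)$, and define $k$ as before. Concatenate $G_T,\dots,G_1$ directly. Errors add, so the total error is at most $Tk/q\le1/4$. The width is $q^2+1=O_c(H^2\log^2H)$. The rest of the proof is unchanged. ∎

## D Oracle Upper Bound

We use three known facts.

**(F1)** A log-concave density $p$ on $\mathbb R^\nu$ satisfies $\mathrm{Var}(\log p)\le\nu$ (Fradelizi et al., 2016) and $\mathbb E\log p\ge\sup\log p-\nu$ (Bobkov and Madiman, 2011). A real log-concave variable with variance $\sigma^2$ has third central moment at most $2\sigma^3$ in absolute value (Bubeck and Eldan, 2015), and fourth central moment $O(\sigma^4)$.

**(F2)** Let $\Phi$ be self-concordant, with Hessian norm $\|\cdot\|_\xi$ (Nesterov, 2004, §4.1). If $\rho=\|\xi'-\xi\|_\xi<1$, then the norms at $\xi$ and $\xi'$ agree within a factor $1/(1-\rho)$, and
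$$\|\nabla\Phi(\xi')-\nabla\Phi(\xi)\|_\xi^*\le\rho/(1-\rho).$$
If the Newton decrement is $\lambda<1$, a minimizer lies within distance $\lambda/(1-\lambda)$. A Newton step leaves decrement at most $(\lambda/(1-\lambda))^2$.

**(F3)** Let $U$ be convex and $\Lambda$-Lipschitz on $[-H,H]^D$, and let $|\tilde U-U|\le\zeta$. Then $\mathrm{poly}(D,\log(\Lambda H/\zeta))$ evaluations of $\tilde U$ produce a sample within total variation $O(\zeta)$ of the density proportional to $e^{-U}$ (Applegate and Kannan, 1991; Lovász and Vempala, 2007; Belloni et al., 2015).

**Lemma D.1.** Let $B=[-H,H]^d$ and $n\le H$. Let $g_1,\dots,g_n:B^2\to\mathbb R$ be convex, with absolute values and Lipschitz constants at most $\Gamma=\mathrm{poly}(d,H)$. Then

$$\mathrm{OPT}=\min_{u}\sum_hg_h(u_h,u_{h+1})$$

can be estimated within $\varepsilon$, with probability $1-\delta$, in $\sqrt H\,\mathrm{poly}(d,\log(H/(\varepsilon\delta)))$ rounds. Each round uses polynomially many evaluations, of inverse-polynomial accuracy.

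*Proof.* Let $K$ be the product of the epigraphs $\{(a_h,b_h,t_h):t_h\ge g_h(a_h,b_h)\}$. Its dimension is $\nu=n(2d+1)$. For $\xi=(\theta,y)$ with $\theta>0$, define

$$Z=(b_h-a_{h+1})_{h<n},\qquad U_\xi=-\theta\sum_ht_h+y^\top Z,\qquad\Phi(\xi)=\log\int_Ke^{U_\xi}.$$

The density proportional to $e^{U_\xi}$ is log-concave and is a product over $h$. By (F1), $\Phi$ is self-concordant and $\|\xi\|_\xi^2=\mathrm{Var}_\xi U_\xi\le\nu$. The gradient and Hessian of $\Phi$ in $y$ are the mean and covariance of $Z$. Let $\lambda(\xi)$ be the Newton decrement in $y$. By (F2),

$$\lambda(\xi')\le\frac{\lambda(\xi)+\rho/(1-\rho)}{1-\rho},\qquad\rho=\|\xi'-\xi\|_\xi .\tag{2}$$

*Path following.* Start at $y=0$ and $\theta=10^{-4}/(n\Gamma)$. The density of $(a_h,b_h)_h$ is then within a factor $e^{0.001}$ of the uniform density, under which $Z$ has mean zero. Hence $\lambda\le1/20$.

In each iteration, multiply $\xi$ by $1+1/(20\sqrt\nu)$. By (2), this leaves $\lambda\le1/9$. An exact Newton step in $y$ would give $\lambda\le1/64$. By (2) again, a step with error $1/100$ in the local norm restores $\lambda\le1/20$.

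In coordinates where $Z$ has identity covariance, its fourth moments are bounded by (F1). So $\mathrm{poly}(\nu,1/\delta')$ samples give such a step with probability $1-\delta'$. After $O(\sqrt\nu\log(dH/\varepsilon))$ iterations, $\theta\ge4\nu/\varepsilon$.

*The estimate.* At any iterate, let $\xi^\star$ minimize $\Phi$ over $y$ at the same $\theta$. Then $\mathbb E_{\xi^\star}Z=0$. The mean point is feasible, so $\mathbb E_{\xi^\star}\sum_ht_h\ge\mathrm{OPT}$. By (F1), it is also at most $\mathrm{OPT}+\nu/\theta$. By (F2),

$$\Big|\mathbb E_\xi U_\xi+\theta\,\mathbb E_{\xi^\star}\sum_ht_h\Big|=\big|\xi^\top(\nabla\Phi(\xi)-\nabla\Phi(\xi^\star))\big|\le\sqrt\nu .$$

Thus $-\mathbb E_\xi U_\xi/\theta$ is within $2\nu/\theta$ of $\mathrm{OPT}$. At the last iterate, estimate it within $\varepsilon/2$ by sampling.

*Rounds.* The last display and (F1) give $\sup U_\xi\le\theta n\Gamma+2\nu$. Also $\sup U_\xi\ge2H\|y\|_1-\theta n\Gamma$. Hence $y$ stays polynomially bounded, and (F3) applies to the marginal of each $(a_h,b_h)$. Given this pair, $t_h-g_h(a_h,b_h)$ is exponential with rate $\theta$.

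All samples in an iteration are drawn in parallel, which takes $\mathrm{poly}(d,\log(H/(\varepsilon\delta)))$ rounds. Inverse-polynomial choices of $\zeta$ and $\delta'$ make the total failure probability at most $\delta$. ∎

**Proof of Theorem 5.2.** Use the coordinates of Appendix A. Define

$$V_{h,u}(s)=\max_a\big[r_h(s,a)+\alpha_h(s,a)^\top u\big],\qquad g_h(u,u')=\max_p\big[P_hV_{h+1,u'}(p)-\alpha_h(p)^\top u\big].$$

Each $g_h$ is convex, with polynomially bounded values and Lipschitz constant on $B^2$. By (1), the single target $V_{h+1,u'}/(1+dH)$ evaluates it within $d(1+dH)\tau$. One round of Lemma D.1 is therefore one SL call.

Put $u^\star_{h,i}=P_hV^\star_{h+1}(p_{h,i})$ and $u_H^\star=0$. Then $Q_h^\star=r_h+\alpha_h^\top u_h^\star$ and $g_h(u^\star_h,u^\star_{h+1})=0$. For any $u$, let $e_h=\max_p\alpha_h(p)^\top(u_h^\star-u_h)$. Then $e_H=0$ and

$$e_h\le g_h(u_h,u_{h+1})+e_{h+1}.$$

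Summing this inequality, and noting that $u=u^\star$ gives equality, we obtain

$$u^\star_{h,i}=\min_{u_h,\dots,u_H\in B}\Big[\alpha_h(p_{h,i})^\top u_h+\sum_{t=h}^{H-1}g_t(u_t,u_{t+1})\Big].$$

Absorb the linear term into the first summand. Apply Lemma D.1 to all $(h,i)$ in parallel, with error $\varepsilon/(2dH)$ and failure probability $\delta/(dH)$. This gives $Q^\star$ within $\varepsilon/(2H)$ everywhere, so the greedy policy is $\varepsilon$-optimal. ∎

## E Explicit Models

**Proof of Theorem 6.1.**

*Membership.* Run backward induction, keeping two consecutive value vectors rounded to $O(\log H)$ bits per entry. Rounding errors add over the stages, so their total can be kept below $1$. The time is polynomial and the space is polylogarithmic.

*From a machine to a program.* Fix a language in $\mathsf{SC}$ and an input of length $n$. Its computation can be written, in logarithmic space, as $\mathrm{poly}(n)$ assignments

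$$b_i\leftarrow\mathrm{NAND}(b_j,b_l)$$

on $\mathrm{polylog}(n)$ Boolean registers with fixed initial contents. To simulate one machine step, compare the head position with each input position and load the matching hard-wired input bit. Then apply the transition circuit. Let register $1$ hold the answer.

*From the program to gadgets.* Put $\kappa=\lceil\sqrt{\log n}\rceil$, and choose a constant $m$ such that $\kappa^m$ is at least the number of registers. Set $k=m\kappa$ and $R=54k$, and let $q$ be the power of two in $[R^2,2R^2)$. Then $R\le1/(9\beta)$.

Assign the registers to distinct points $a_i$ of a grid of side $\kappa$ in $\mathbb F_q^m$. Let $L_i$ be the corresponding Lagrange polynomials. Encode the memory $b$ by the key $\sum_ib_iL_i$.

The gadget for the assignment above starts at $(z,\sigma)$. In one action, the agent declares bits $\hat b_i,\hat b_j,\hat b_l$ and commits on the four claims

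$$(a_i,\hat b_i),\quad(a_j,\hat b_j),\quad(a_l,\hat b_l),\quad\big(z,\ \sigma-(\mathrm{NAND}(\hat b_j,\hat b_l)-\hat b_i)L_i(z)\big).$$

The gadget outputs one draw, and $\bot$ stays $\bot$. If a declared bit is wrong, one of the first three claims is false for the old key. Otherwise, the fourth claim is true for the old key exactly when $(z,\sigma)$ is true for the new key. So the gadget reduces the new key to the old key with error $\beta$.

*The reduction.* Pad the program to $R^\ell$ assignments using a spare register, and apply Theorem 4.2 with $j=0$. Since $N=R^{O(m)}$, the resulting gadget has length $(R^\ell)^{O(m)}=\mathrm{poly}(n)$ and width $\mathrm{polylog}(n)$. It has $A=8q^{3k+1}=n^{o(1)}$ actions.

Start at the claim $(a_1,1)$. Add idle steps so that the length is some $L\ge n$. Then add $L$ steps that pay $1$ on the claims true for the initial memory, so that $H=2L$. If the input is accepted, $V^\star=H/2$. Otherwise $V^\star\le\beta H\le H/8$.

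Each transition probability is computable in logarithmic space. The stage index is decoded level by level using division, and every state and action has an $O(\log n)$-bit description.

*Two actions.* Before adding the reward steps, replace each of the $L$ transitions by a block of $A\lceil\ln(100L)\rceil$ steps. The state $(i,a)$ shows the narrow state $i$ and a uniformly proposed action $a$. The agent may reject the proposal and receive a new one. It may instead accept, in which case the next narrow state is drawn and held until the block ends. Acceptance is forced at the last step of the block. The next block starts with a fresh proposal.

Every transition is a mixture of two kinds of distributions: a fresh proposal at some narrow state, or a point mass at a held state. This gives a factorization whose rank is at most twice the width.

Every policy of the new MDP induces a policy of the old one. Conversely, the agent can wait for its preferred action in every block, and it misses one with total probability at most $1/100$. Append as many reward steps as there are preceding transitions. Then $V^\star\ge0.99H/2$ if the input is accepted, and $V^\star\le H/8$ otherwise. ∎
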